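# SHARP WORST-CASE BOUNDS FOR COST-OBLIVIOUS BIN PACKING WITH CONCAVE COST STRUCTURES

Claude

*Autonomous unpublished manuscript*

Items are to be packed into bins of unit capacity, and each bin is charged a concave, nondecreasing function of the number of items it holds. An empty bin is free and a bin with one item costs 1. We give an $O(n\log n)$ heuristic that never consults the cost function. For every list and every such function, its packing costs at most $\min\{\frac32Z^*,\frac43Z^*+\frac43\}$, where $Z^*$ is the optimal cost. The best published guarantees for heuristics that ignore the cost function give an absolute ratio of 1.7 and, with a different heuristic, an asymptotic ratio of 1.5. All three constants in our bound are best possible. No deterministic heuristic that ignores the cost function, whatever its running time, can lower the factor 3/2, lower the factor 4/3, or keep the factor 4/3 with a smaller additive term.

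In the classical bin packing problem, items with sizes in $(0,1]$ are to be placed in as few bins of unit capacity as possible. Anily, Bramel and Simchi-Levi (1994) introduced a version in which the cost of a bin is a concave, nondecreasing function $f$ of the number of its items. Their main theorem concerns the **next-fit increasing** heuristic, which makes no use of $f$. It bounds the ratio of the heuristic cost to the optimal cost by

$$\min\left\{1.75,\ 1.7+\frac{2}{b^*(L)},\ 1.691\ldots+\frac{3}{b^*(L)}\right\},$$

where $b^*(L)$ is the least number of bins that can hold the list $L$. They also state that no heuristic that ignores $f$ has an asymptotic ratio below 4/3 for all $f$.

Two improvements have appeared since. The analysis of first-fit by Dósa and Sgall (2013) lowers 1.75 to 1.7. Epstein and Levin (2012) gave another heuristic that ignores $f$ and has asymptotic ratio 1.5, although its absolute ratio is at least 2.

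This paper presents one heuristic, as fast as sorting and independent of $f$, whose ratio is at most

$$\min\left\{\frac32,\ \frac43+\frac{4}{3b^*(L)}\right\}.$$

More precisely, its cost never exceeds 3/2 times the optimum, nor 4/3 times the optimum plus 4/3. Matching lower bounds show that the absolute ratio, the asymptotic ratio and the additive term are all optimal among deterministic heuristics that ignore $f$.

Sections 1 and 2 describe the model and fix notation. Section 3 reviews earlier heuristics and defines the new one, and Section 4 collects the tools for its analysis. We bound the number of bins in Section 5 and prove the main result, Theorem 2, in Section 6. The lower bounds are in Section 7.

## 1. THE MODEL AND MOTIVATION

A list $L$ consists of $n\ge1$ items with sizes $w_1,\ldots,w_n\in(0,1]$. A *packing* is a partition of $L$ into bins of total size at most 1. A bin with $i$ items costs $f(i)$. Write $\Delta_i=f(i)-f(i-1)$. The class $\mathscr F$ consists of the functions with

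$$f(0)=0,\qquad 1=\Delta_1\ge\Delta_2\ge\cdots\ge0 .$$

A heuristic is *cost-oblivious* if its packing is determined by $L$ alone.

An application of Anily, Bramel and Simchi-Levi shows why this property is useful. Suppose that each item passes inspection independently with probability $\pi<1$, and that a bin is rejected when any of its items fails. The expected number of rejected bins is proportional to the cost under $f(i)=(1-\pi^i)/(1-\pi)$. The packer may not know $\pi$, and a cost-oblivious guarantee covers all of its values at once.

The difficulty is that different members of $\mathscr F$ favor different packings. To use few bins, tiny items should fill the space left beside large ones. If $f$ keeps growing, it is cheaper to gather the tiny items in bins of their own.

## 2. NOTATION AND DEFINITIONS

Let $Z_f^{\mathbf H}(L)$ be the cost of the packing made by a heuristic $\mathbf H$, let $Z_f^*(L)$ be the optimal cost, and let $R_f^{\mathbf H}(L)$ be their quotient. The *absolute performance ratio* $R_f^{\mathbf H}$ is the supremum of $R_f^{\mathbf H}(L)$ over all lists. The *asymptotic performance ratio* $R_f^{\mathbf H}(\infty)$ is its limit superior as $Z_f^*(L)\to\infty$.

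The *flat cost functions* are $f_k(i)=\min\{i,k\}$ for integers $k\ge1$. We shorten $Z^*_{f_k}(L)$ to $Z_k^*$, and write $Z_k$ for the $f_k$-cost of the packing under discussion. Thus $Z_1$ counts bins and $Z_1^*=b^*(L)$. Put

$$\varphi(z)=\min\left\{\tfrac32z,\ \tfrac43(z+1)\right\}.$$

The first term is the minimum when $z\le8$, and the second when $z\ge8$.

We use the same symbol for an item and its size. An item is *large* if it exceeds 1/2, *medium* if it lies in $(1/3,1/2]$, and *small* otherwise. Large and medium items are called *big*. A bin holds at most two big items.

The total size of a set $X$ of items is $w(X)$. If $X$ is a bin, $w(X)$ is its *load*. The *trimmed size* of $X$ is

$$\hat w(X)=\sum_{x\in X}\min\{x,1/2\}.$$

A list is *light* if $\hat w(L)\le5/2$, and *heavy* otherwise.

## 3. OVERVIEW OF COST-OBLIVIOUS HEURISTICS

**Next-fit increasing (NFI)** takes the items in nondecreasing order of size and starts a new bin whenever an item does not fit in the current one. **Next-fit decreasing (NFD)** uses the opposite order. We use the following result.

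**Fact** (Anily, Bramel and Simchi-Levi, Lemma 4). *For every list and every $k\ge1$, the packing of* **NFI** *satisfies $Z_k\le(1+1/k)Z_k^*$.*

On a nondecreasing list, next-fit coincides with first-fit, which uses at most $1.7\,b^*(L)$ bins (Dósa and Sgall). Together with the Fact and Property 1 below, this gives the absolute bound 1.7 for **NFI**.

**First-fit decreasing (FFD)** has absolute ratio 3/2 for the classical problem (Simchi-Levi 1994), but its ratio over $\mathscr F$ is unbounded. **MatchHalf (MH)**, due to Epstein and Levin, offers one companion item to each of the smaller half of the large items and applies **NFI** to what remains. It uses two bins for the list $(0.6,0.1,0.1)$. Table I compares these heuristics with the one defined below.

When $f$ is part of the input, asymptotic approximation schemes are available (Epstein and Levin; see Jaykrishnan and Levin 2024 for nonconcave costs). Their packings depend on $f$, and their guarantees include additive terms.

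**Table I**
Performance Ratios Over All Cost Functions in $\mathscr F$

| Heuristic | $\sup_f R_f^{\mathbf H}$ | $\sup_f R_f^{\mathbf H}(\infty)$ | Reference |
|---|---|---|---|
| **FFD** | $\infty$ | $\infty$ | Anily et al. |
| **NFD** | 2 | 2 | Anily et al. |
| **NFI** | 1.7 | 1.691… | Anily et al.; Dósa and Sgall |
| **MH** | $\ge2$ | 1.5 | Example above; Epstein and Levin |
| **NFR** | 3/2 | 4/3 | Theorems 2 and 3 |

### 3.1. Next-Fit With Reserve

The **next-fit with reserve (NFR)** heuristic decides in advance how many bins it can afford. It packs the big items first and reserves the remaining bins for the smallest items. Its size thresholds are those used by Martel (1985) for the classical problem. The device of placing a single item beside a big one, which adds at most 1 to any cost, comes from **MH**.

**Step 0.** If $L$ is light, return the packing of **NFI**.

**Step 1.** While big items remain, put the largest of them in a new bin, and add the smallest other remaining big item if it fits.

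The $t$ bins so formed are the *base bins*. The *gap* of a bin is its free space before any small item is packed. A base bin is

- *double* if it holds two items;
- *tight* if it holds one item, of size at least 2/3;
- *loose* if it holds one item, of size less than 2/3.

Let $\beta$, $\tau$ and $\rho$ be the numbers of double, tight and loose bins. Double and tight bins have gaps of at most 1/3, and loose bins have gaps above 1/3. Any two medium items fit together, so at most one loose bin holds a medium item. If there is such an item, we call it the *lone medium item*.

**Step 2.** Set

$$m=\max\{t,\lceil w(L)\rceil\},\qquad e=\min\left\{\left\lfloor\frac m2\right\rfloor,\left\lfloor\frac{m+4}3\right\rfloor\right\},\qquad p=m+e-t .$$

Create $p$ empty *reserve bins*. The *receivers* are the reserve bins, followed by the loose bins in nonincreasing order of gap. The first receiver is *current*.

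**Step 3.** Take the small items in nondecreasing order. If the item $x$ fits in the current receiver, place it there. Otherwise *close* that receiver, call $x$ its *closing item*, and make the next receiver current. Then place $x$ by the first rule that applies.

(i) If the receiver just closed is a reserve bin and $x$ fits in a double bin that has no small item, put $x$ there.

(ii) If the receiver just closed is a reserve bin and $x$ fits in a tight bin that has no small item, put $x$ there.

(iii) Put $x$ in the new current receiver.

A bin that takes an item under rule (i) or (ii) is a *host*, and the item is *hosted*.

**Step 4.** If the current receiver is a nonempty reserve bin, and there is a lone medium item that fits in it, move that item there.

Every receiver has a gap above 1/3, so rule (iii) can be carried out as long as a receiver is left. Theorem 1 shows that no item is ever left without a place. Step 4 saves a bin of cost 1 and adds at most 1 elsewhere, so it increases no cost.

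Rules (i) and (ii) need only test the available bin of each kind with the largest gap. After the items and base bins are sorted, the work is therefore linear. Hence **NFR** takes $O(n\log n)$ arithmetic operations and comparisons.

## 4. PRELIMINARIES

We first reduce the analysis to flat cost functions and dispose of light lists. We then derive the properties of Step 3 that are needed for heavy lists. The reduction is Theorem 1 of Anily, Bramel and Simchi-Levi, in a form that keeps track of additive terms.

**Property 1.** *If a packing satisfies $Z_k\le\varphi(Z_k^*)$ for all $k\ge1$, then its $f$-cost is at most $\varphi(Z_f^*(L))$ for all $f\in\mathscr F$.*

**Proof.** Let $\mu_k=\Delta_k-\Delta_{k+1}$ for $k<n$, and let $\mu_n=\Delta_n$. These numbers are nonnegative and sum to 1, and $f=\sum_k\mu_kf_k$ on $\{0,\ldots,n\}$. Applying this identity to an optimal packing for $f$ gives $Z_f^*(L)\ge\sum_k\mu_kZ_k^*$. Since $\varphi$ is concave and increasing,

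$$\sum_k\mu_kZ_k\le\sum_k\mu_k\varphi(Z_k^*)\le\varphi\Big(\sum_k\mu_kZ_k^*\Big)\le\varphi(Z_f^*(L)).\qquad\blacksquare$$

**Property 2.** *The optimum $Z_2^*$ is at least $2\hat w(L)$ and at least the number of big items.*

**Proof.** For every feasible bin $X$, the cost $\min\{|X|,2\}$ is at least $2\hat w(X)$ and at least the number of big items in $X$. ∎

**Lemma 1.** *If $L$ is light, the packing of* **NFI** *satisfies $Z_k\le\varphi(Z_k^*)$ for all $k\ge1$.*

**Proof.** For $k\ge3$ this follows from the Fact. Let $a$ be the number of large items, so that $a\le\min\{5,b^*(L)\}$. Let the other items have total size $W$ and occupy $B$ bins of the packing.

Suppose that $B\ge2$. These items fill each of the first $B-2$ bins beyond 1/2, and their total size in the last two bins exceeds 1. Thus $W>B/2$, and $a+B<2\hat w(L)\le\min\{5,2b^*(L)\}$. It follows that $a+B\le\min\{4,2b^*(L)-1\}$.

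Whether $B\ge2$ or $B\le1$, we obtain

$$Z_1\le a+B\le b^*(L)+1\qquad\text{and}\qquad Z_2\le a+2B\le8 .$$

The first bound is at most $\varphi(b^*(L))$ when $b^*(L)\ge2$, and **NFI** is optimal when $b^*(L)=1$. The second gives $Z_2^*\le8$, so the Fact yields $Z_2\le\frac32Z_2^*=\varphi(Z_2^*)$. ∎

For the rest of this section $L$ is heavy, so $m\ge3$.

Step 1 packs the big items in the least possible number of bins, by the usual exchange argument. If the largest and smallest do not fit together, the largest has no big companion in any packing. If they do fit, they can be brought together by a swap, because their former companions also fit together. From this and Step 2,

$$t\le m\le b^*(L),\qquad m\le3e,\qquad e\le p,\qquad p+t=m+e\le4e. \tag{1}$$

We use three features of Step 3 without further comment. A closed reserve bin holds at least three items. A receiver with closing item $x$ has load above $1-x$. Every small item placed in a later receiver is at least $x$.

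**Property 3.** *Let $x_0$ be the closing item of a reserve bin, and let $\lambda=\max\{1/4,x_0\}$. Consider that bin and the receivers closed after it. Call the first of them whose closing item exceeds 1/4, if there is one,* exceptional. *Among the others, every reserve bin has load at least $3\lambda$, and every loose bin with a large item has load at least $1-\lambda$.*

**Proof.** If the closing item of one of these receivers is at most 1/4, then $\lambda=1/4$, and the load exceeds $3/4=3\lambda=1-\lambda$.

The closing item of the exceptional receiver is at least $\lambda$, and so are all small items in later receivers. A later closed reserve bin therefore has load at least $3\lambda$. A later closed loose bin holds at least one small item. If it also holds a large item, its load exceeds $1/2+\lambda\ge1-\lambda$. ∎

Let $g_1\ge\cdots\ge g_{p+\rho}$ be the gaps of the receivers, and let $G_i=g_1+\cdots+g_i$, with $G_0=0$. Then $g_i=1$ for $i\le p$. The first loose gap is below 2/3, and all later ones are below 1/2.

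Let $V$ be the total size of the small items, and let $S$ be the sum of the gaps of the double and tight bins. Define

$$\Theta=\rho+2S-2e .$$

There are $m+e$ bins, and the big items have total size at most $m-V$. Moreover, $S\le(t-\rho)/3$ and $e\ge t/3$. Hence

$$G_{p+\rho}\ge V+e-S,\qquad e-S\ge\rho/3,\qquad\Theta\le t-2e. \tag{2}$$

In particular $G_{p+\rho}\ge V$. For $0<U\le V$ we may therefore define $J(U)$ as the least index $J$ with $G_J\ge U$. This is the number of receivers that a volume $U$ would need if items could be split.

The next lemma bounds the loss caused by not splitting. It adapts the overfilled bins of Anily, Bramel and Simchi-Levi to receivers with unequal gaps.

**Lemma 2.** *Let $I$ be a nonempty initial segment of the small items, in the order of Step 3, and let $J=J(w(I))$. Step 3 places all but at most $J-1$ items of $I$ in the first $J$ receivers.*

**Proof.** An item of $I$ that is not placed in these receivers is of one of two kinds. Either it is the hosted closing item of one of the first $J-1$ receivers, or it comes no earlier than the closing item of receiver $J$.

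Suppose that there are at least $J$ such items, of which $i\le J-1$ are of the first kind. Some item is then of the second kind. So receiver $J$ is closed, and its closing item and all earlier items belong to $I$.

Assign each item of the first kind to the receiver it closed. Assign distinct items of the second kind to the other $J-i$ receivers. Each of the $J$ receivers is assigned an item at least as large as its closing item. The small items in that receiver, together with the assigned item, therefore exceed its gap. Summing gives $w(I)>G_J$, contrary to the definition of $J$. ∎

Because the loose bins are used in order of gap, not many of them are needed. The following lemma makes this precise.

**Lemma 3.** *Let $0<U\le V$ and $J(U)=p+1+j$, where $j\ge0$.*

*(a) We have $4U>4p+3j-\Theta-1/3$.*

*(b) If $j\ge1$, then $j<\Theta$ and $4U>4p+3j-\Theta$.*

**Proof.** Write $J=J(U)$. Since $G_{J-1}<U\le V$, (2) gives

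$$g_J+\cdots+g_{p+\rho}>e-S. \tag{3}$$

The left side has $\rho-j$ terms.

If $j=0$, the left side is less than $\rho/2+1/6$, so $\Theta>-1/3$. Since $U>p$, part (a) follows in this case.

If $j\ge1$, then $\sigma=g_J<1/2$, and (3) gives $\sigma(\rho-j)>e-S$. Thus $\rho-j>2(e-S)$, which says that $j<\Theta$. By (2) we also have $\rho-j>2\rho/3$, and so $2j<\rho-j$. Therefore

$$3j-4j\sigma=j+2j(1-2\sigma)\le j+(\rho-j)(1-2\sigma)=\rho-2\sigma(\rho-j)<\Theta .$$

Together with $U>G_{J-1}\ge p+j\sigma$, this proves (b), and hence (a). ∎

## 5. RESULTS FOR THE CLASSICAL BIN PACKING PROBLEM

The number of bins available to **NFR** is fixed in Step 2. What must be shown is that these bins suffice.

**Theorem 1.** *For every list $L$,* **NFR** *packs all the items and uses at most $\varphi(b^*(L))$ bins.*

**Proof.** Light lists are covered by Lemma 1. For a heavy list, the number of bins is at most $m+e\le\varphi(m)\le\varphi(b^*(L))$.

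Suppose that Step 3 reaches an item $y$ that it cannot place. Then all receivers are closed, and no closing item exceeds $y$.

If the closing items of all reserve bins were hosted, let $\lambda=1/3$. Otherwise let $x_0$ be the first of them that was not hosted, and let $\lambda=\max\{1/4,x_0\}$. Give each base bin a *quota* of $1-\lambda$ and each reserve bin a quota of $3\lambda$. Since $3\lambda\ge1-\lambda$, (1) shows that the quotas add up to

$$(1-\lambda)t+3\lambda(m-t)+3\lambda e\ge(1-\lambda)m+\lambda m=m .$$

We show that the total load falls short of the total quota by less than $y$. This gives $w(L)>m$, a contradiction.

A host and the reserve bin whose closing item it took have a combined load above $2/3+1\ge1+2\lambda$, which is their combined quota. A double or tight bin that is not a host has a gap of at most $\lambda$, either because $\lambda=1/3$ or because $x_0$ did not fit in it. It too meets its quota. There remain the loose bins and the reserve bins whose closing items were not hosted.

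**Case 1.** (The closing items of all reserve bins were hosted.) Only loose bins remain. Each is closed, so its load exceeds $2/3=1-\lambda$. There is no shortfall.

**Case 2.** (The item $x_0$ exists.) Property 3 applies to all the remaining bins. Only the exceptional receiver and the bin of the lone medium item can miss their quotas, and both have loads above $1-y$.

The shortfall of the first is less than $3\lambda-1+y\le y$. The shortfall of the second is less than $y-\lambda<y$. If both fall short, the total is less than

$$2y+2\lambda-1\le y,$$

because $y\le1/3$ and $\lambda\le1/3$. ∎

## 6. ANALYSIS OF THE HEURISTIC FOR THE GENERAL COST MODEL

The main result of the paper is the following.

**Theorem 2.** **NFR** *is cost-oblivious and runs in $O(n\log n)$ time. For every list $L$ and every $f\in\mathscr F$,*

$$Z_f^{\mathrm{NFR}}(L)\le\min\left\{\frac32Z_f^*(L),\ \frac43Z_f^*(L)+\frac43\right\}.$$

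*In particular,*

$$R_f^{\mathrm{NFR}}(L)\le\min\left\{\frac32,\ \frac43+\frac{4}{3b^*(L)}\right\}\qquad\text{and}\qquad R_f^{\mathrm{NFR}}(\infty)\le\frac43 .$$

Theorem 1 deals with $f_1$. The functions $f_k$ with $k\ge3$ and the function $f_2$ call for different arguments, which we give in turn. Throughout this section $Z_k$ refers to the packing of **NFR**.

### 6.1. Flat Costs With $k\ge3$

**Lemma 4.** *If $L$ is heavy and $k\ge3$, then $Z_k\le\frac43Z_k^*+1$.*

**Proof.** In an optimal packing for $f_k$, let $N$ be the number of bins with at least $k$ items, and let $r$ be the number of items in the other bins. Then $Z_k^*=kN+r$.

Let $Q$ consist of the $n-r$ smallest items, with ties among small items broken as in Step 3. Some $n-r$ items fit in $N$ bins, so $w(Q)\le N$. Let $U$ be the total size of the small items in $Q$, and let $c$ be the number of big items in $Q$. Since $L$ has at least $t$ big items,

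$$N\ge U+c/3,\qquad r\ge t-c. \tag{4}$$

If $U=0$, then $Z_k\le n=c+r\le3N+r\le Z_k^*$. So assume that $U>0$, and let $J=J(U)$.

We bound the cost before Step 4 by charging $k$ for each of the first $J$ receivers and 1 for each item outside them. By Lemma 2, at most $J-1$ small items of $Q$ lie outside. There are $r+c$ items that are not small items of $Q$. If $J>p$, then $J-p$ of them are big items lying in the first $J$ receivers. Hence

$$Z_k\le kJ+\min\{J,p\}-1+r+c. \tag{5}$$

**Case 1.** ($J\le p+1$) Here $U>G_{J-1}=J-1$, so $N>J-1+c/3$. By integrality, $N\ge J$ and $c\le3(N-J)+2$. Then (5) gives

$$Z_k\le(k+1)J+3(N-J)+r+1\le(k+1)N+r+1\le\tfrac43Z_k^*+1 .$$

**Case 2.** ($J=p+1+j$ with $j\ge1$) By Lemma 3(b), (1) and (2), we have $1<\Theta\le m-2e$. This excludes $e=\lfloor m/2\rfloor$. Thus $e=\lfloor(m+4)/3\rfloor$, and $3e\ge m+2\ge t+2$. From $\Theta\le t-2e$ we now get

$$\Theta\le e-2\le p-2\qquad\text{and}\qquad\Theta\le(t-4)/3. \tag{6}$$

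Lemma 3(b) and the first bound in (6) give $4N\ge4U>3p+3j+2=3J-1$. By integrality, $J\le\frac43N$.

Lemma 3(b), (4) and the second bound in (6) give

$$4N+\frac r3\ \ge\ 4U+c+\frac t3\ >\ 4p+3j+c+\frac43\ =\ 3J+p+c-\frac53 .$$

Substituting both estimates in (5),

$$
\begin{aligned}
Z_k&\le(k-3)J+(3J+p+c-1)+r\\
&\le\tfrac43(k-3)N+\left(4N+\tfrac r3+\tfrac23\right)+r\\
&=\tfrac43Z_k^*+\tfrac23 .\qquad\blacksquare
\end{aligned}
$$

### 6.2. The Flat Cost With $k=2$

Under $f_2$, two items slightly above 1/3 that share a bin cost 2, while their size accounts for little more than 4/3 of the optimum. Rule (i) makes up for this loss, because an item added to a double bin is free.

**Lemma 5.** *If $L$ is heavy, then $3Z_2\le4Z_2^*+4$.*

**Proof.** Let $q$ be the number of closed reserve bins, and let $u$ be the number of loose bins that receive small items. Let $h_D$ and $h_T$ be the numbers of double and tight hosts, and put $h=h_D+h_T$. There are $2\beta+\tau+\rho$ big items. Counting the cost before Step 4, we find

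$$Z_2\le(2\beta+\tau+\rho)+2\min\{q+1,p\}+h_T+u. \tag{7}$$

Define the *excess* of a bin $X$ to be $3f_2(|X|)-8\hat w(X)$. Let $E=3Z_2-8\hat w(L)$ be the total excess. By Property 2, the integer $3Z_2-4Z_2^*$ is at most $E$. The lemma therefore holds whenever $E<5$.

**Case 1.** ($3q+h_T<\beta$) Since $\beta\le t\le3p$, we have $q<p$, and so $u=0$. By Property 2, $Z_2^*\ge2\beta+\tau+\rho\ge2\beta+h_T$. Then (7) gives

$$3Z_2\le3Z_2^*+2(3q+h_T)+h_T+6\le3Z_2^*+2\beta+h_T+4\le4Z_2^*+4 .$$

**Case 2.** ($q=p$, and no reserve bin has a closing item above 1/4) Let

$$\Gamma=\sum_P\big(3-4\hat w(P)\big),$$

where $P$ runs over the pairs of big items in the double bins. Every term is less than 1/3. We claim that

$$\Gamma\le h_D. \tag{8}$$

If $h_D=p$, then $\Gamma\le\beta/3\le p=h_D$. Otherwise rule (i) failed for some closing item of size at most 1/4. Every double bin that is not a host then has load above 3/4. Its trimmed size also exceeds 3/4, since a pair containing a large item has trimmed size above 5/6. So only hosts contribute positive terms to $\Gamma$, and (8) follows.

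Each tight or loose bin holds a big item of trimmed size 1/2, except that the lone medium item may fall short of this by less than 1/6. Thus

$$8\hat w(L)\ge6\beta-2\Gamma+4(\tau+\rho)-\tfrac43+8V .$$

Combining this with (7),

$$E\le2\Gamma-\tau-\rho+6p+3(u+h_T)+\tfrac43-8V. \tag{9}$$

To bound $V$, attach each hosted item to the reserve bin it closed. Attach to $\min\{u,p-h\}$ of the other reserve bins one small item each, taken from distinct loose bins. A reserve bin and its attached item have total size above 1. Every other reserve bin has load above 3/4.

**Subcase 2.1.** ($u\le p-h$) Here $V>h+u+\frac34(p-h-u)$, that is, $8V>6p+2h+2u$. By (8) and (9),

$$E<2(\Gamma-h_D)+(h_T-\tau)+(u-\rho)+\tfrac43\le\tfrac43 .$$

**Subcase 2.2.** ($u>p-h$) Here $V>p$, so $J=J(V)=p+1+j$ with $j\ge0$. The $h$ hosted items lie outside the first $J$ receivers. So do the small items of at least $u-j-1$ loose bins. Lemma 2, applied to all the small items, gives $h+u-j-1\le p+j$, or

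$$u+h_T\le p+2j+1-h_D .$$

Lemma 3(a) gives $8V>8p+6j-2\Theta-\frac23$. Substituting these two bounds in (9),

$$E<5+2\Gamma-3h_D+p-\tau-\rho+2\Theta .$$

The gap of a double bin with pair $P$ is at most $1-\hat w(P)$, and that of a tight bin is at most 1/3. Hence $4S\le\beta+\Gamma+\frac43\tau$. Since $2\Theta=2\rho+4S-4e$,

$$E<5+3(\Gamma-h_D)+\left(p+\beta+\rho+\tfrac13\tau-4e\right)\le5,$$

by (8) and (1).

**Case 3.** (Neither Case 1 nor Case 2 applies.) Now $3q+h_T\ge\beta$. Also, every small item in a loose bin exceeds 1/4, because loose bins receive items only after all reserve bins have closed.

The *core* consists of the double bins, the closed reserve bins and the tight hosts. It has $C=\beta+q+h_T$ bins, and Step 4 does not affect it.

If the closing items of all $q$ closed reserve bins went to double bins, let $\lambda=1/3$. Otherwise let $x_0$ be the first that did not, and let $\lambda=\max\{1/4,x_0\}$. Give a quota of $1-\lambda$ to each double bin, $3\lambda$ to each closed reserve bin, and $1/2+\lambda$ to each tight host. The quotas add up to

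$$\tfrac34C+\left(\lambda-\tfrac14\right)(3q+h_T-\beta)\ge\tfrac34C .$$

We compare them with trimmed sizes.

- A double host and the corresponding reserve bin have combined trimmed size above $5/3\ge1+2\lambda$, which is their combined quota.
- Any other double bin has a gap of at most $\lambda$, because $\lambda=1/3$ or rule (i) failed for $x_0$. Its trimmed size equals its load or exceeds 5/6, so it meets its quota.
- If a tight host took an item of size at most 1/4, then $\lambda=1/4$. The host and the corresponding reserve bin have combined trimmed size above 3/2, which is their combined quota.
- Any other tight host took an item of size at least $\lambda$, so it meets its quota by itself.
- Property 3 applies to all closed reserve bins not yet counted. Each meets its quota unless it is exceptional.

If the last group contains the exceptional receiver, let $\delta$ be its closing item. Its load then exceeds $1-\delta\ge3\lambda-\delta$. Otherwise let $\delta=0$. In both cases $\delta\le1/3$, and

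$$\hat w(\text{core})\ge\tfrac34C-\delta,\quad\text{with strict inequality if }\delta>0. \tag{10}$$

The core thus has total excess at most $8\delta\le8/3$.

A bin outside the core that holds a large item has negative excess, since that item is alone or is accompanied by an item above 1/4. At most two bins remain: the bin of the lone medium item, and a nonempty reserve bin $X$ that was never closed.

**Subcase 3.1.** (There is no such bin $X$.) The bin of the lone medium item, if there is one, has excess below $3-8/3$ when the item is alone. Otherwise its excess is below $6-8(1/3+1/4)=4/3$. Hence $E<4$.

**Subcase 3.2.** ($X$ exists, and a lone medium item stays in its own bin after Step 4.) That item is alone and does not fit in $X$. The two bins have total cost at most 3 and total trimmed size above 1, so their total excess is below 1. Hence $E<11/3$.

**Subcase 3.3.** ($X$ exists, and no lone medium item stays in its own bin.) Apart from $X$, every nonempty bin outside the core holds a single large item. Let there be $a$ such bins.

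Every item in $X$ has positive size and is at least $\delta$. So (10) gives $\hat w(L)>\frac34C+\frac12a$. By Property 2 and integrality, $2Z_2^*\ge3C+2a+1$. Consequently,

$$3Z_2\le6(C+1)+3a\le4Z_2^*+4 .\qquad\blacksquare$$

**Proof of Theorem 2.** The heuristic does not use $f$, and its running time was established in Section 3.1. By Property 1, it is enough to show that $Z_k\le\varphi(Z_k^*)$ for every $k$. Lemma 1 covers light lists, and Theorem 1 covers $k=1$.

Let $L$ be heavy and $k\ge2$. Flat costs are integers, so Lemmas 4 and 5 give

$$Z_k\le\left\lfloor\tfrac43(Z_k^*+1)\right\rfloor .$$

By Property 2, $Z_k^*\ge Z_2^*\ge2\hat w(L)>5$. The right side of the last display equals 9 when $Z_k^*=6$, and 10 when $Z_k^*=7$. Neither value exceeds $\frac32Z_k^*$. For $Z_k^*\ge8$ we have $\frac43(Z_k^*+1)=\varphi(Z_k^*)$. Thus $Z_k\le\varphi(Z_k^*)$ in all cases.

The bounds on the ratios follow on dividing by $Z_f^*(L)$, which is at least $b^*(L)$. ∎

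## 7. LOWER BOUNDS AND CONCLUSIONS

We finish by showing that no constant in Theorem 2 can be reduced. The statements below concern every packing of a given list, so they hold regardless of running time. Part (b) recovers the lower bound 4/3 of Anily, Bramel and Simchi-Levi (Theorem 7), who refer to Bramel (1992) for its proof. A short argument is included for completeness.

**Theorem 3.**

*(a) There is a list for which every packing has $Z_k\ge\frac32Z_k^*$ for $k=1$ or $k=6$.*

*(b) For each integer $\ell\ge2$ there are lists, with $b^*(L)$ arbitrarily large, for which every packing has $Z_k\ge\frac{4\ell}{3\ell+2}Z_k^*$ for $k=1$ or $k=\ell$.*

*(c) There is a list for which every packing has $Z_k\ge\frac43Z_k^*+\frac43$ for $k=1$ or $k=48$.*

**Proof.** Let $s$ be a positive even integer. Take $s$ large items of size $\ell/(2\ell-1)$ and $s(\ell-1)$ items of size $1/(2\ell-1)$. Then $Z_1^*=s$. Packing the two sizes separately shows that $Z_\ell^*\le s+\ell s/2$.

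Consider a packing with $s+d$ bins. A bin with a large item holds at most $\ell$ items, so its $f_\ell$-cost equals its number of items. Each of the other $d$ bins holds at most $2\ell-1$ items, so its cost falls short of its number of items by less than $\ell$. There are $s\ell$ items in all. Hence

$$Z_1=s+d,\qquad Z_\ell\ge(s-d)\ell .$$

For (a), take $s=2$ and $\ell=6$. If $d\ge1$, then $Z_1\ge3=\frac32Z_1^*$. If $d=0$, then $Z_6\ge12$, while $Z_6^*\le8$.

For (b), let $\alpha$ be the larger of the two ratios. Then $s+d\le\alpha s$ and $s-d\le\alpha s(1/\ell+1/2)$. Adding these inequalities gives $\alpha\ge4\ell/(3\ell+2)$.

For (c), let $K=432$. Take 11 large items of size 6/11 and $55K$ small items of size $1/(11K)$. Then $Z_1^*=11$ and $Z_{48}^*\le11+5\cdot48=251$. A packing with at least 16 bins has $Z_1\ge\frac43(11+1)$, as required.

In a packing with at most 15 bins, at most four bins have no large item. Any six bins therefore hold at most $4\cdot11K+2\cdot5K=54K$ small items. Rank the bins by their numbers of small items, largest first. At least $K$ small items lie outside the first six bins, and they are spread over at most nine bins. The seventh bin thus holds at least $K/9=48$ of them, and so does each of the first six. Hence

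$$Z_{48}\ge7\cdot48=336=\tfrac43(251+1)\ge\tfrac43Z_{48}^*+\tfrac43 .\qquad\blacksquare$$

Theorems 2 and 3 determine the best guarantees that a deterministic cost-oblivious heuristic can offer uniformly over $\mathscr F$. The absolute ratio is 3/2, the asymptotic ratio is 4/3, and the least additive term that can accompany the factor 4/3 is 4/3.

Knowing $f$ would not improve the first of these in polynomial time. Unless P = NP, no polynomial-time algorithm has an absolute ratio below 3/2 even for $f_1$, because deciding whether two bins suffice is NP-complete (Garey and Johnson 1979).

The analysis depends on the cost of a bin being a function of its number of items. It does not cover the inspection model of Section 1 when items pass with different probabilities, and we leave that case open.

## REFERENCES

ANILY, S., J. BRAMEL AND D. SIMCHI-LEVI. 1994. Worst-Case Analysis of Heuristics for the Bin Packing Problem With General Cost Structures. *Opns. Res.* **42,** 287–298.

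BRAMEL, J. 1992. Analytical Results and Algorithms for Vehicle Routing Problems With Bin-Packing Features. Ph.D. Thesis, Columbia University, New York.

DÓSA, G., AND J. SGALL. 2013. First Fit Bin Packing: A Tight Analysis. In *30th International Symposium on Theoretical Aspects of Computer Science*, LIPIcs **20,** 538–549.

EPSTEIN, L., AND A. LEVIN. 2012. Bin Packing With General Cost Structures. *Math. Prog.* **132,** 355–391. Also arXiv:0906.5051.

GAREY, M. R., AND D. S. JOHNSON. 1979. *Computers and Intractability: A Guide to the Theory of NP-Completeness.* W. H. Freeman, San Francisco.

JAYKRISHNAN, G., AND A. LEVIN. 2024. APTAS for Bin Packing With General Cost Structures. arXiv:2407.07677.

MARTEL, C. U. 1985. A Linear Time Bin-Packing Algorithm. *Opns. Res. Letters* **4,** 189–192.

SIMCHI-LEVI, D. 1994. New Worst-Case Results for the Bin-Packing Problem. *Naval Res. Logist.* **41,** 579–585.
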